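\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage{algorithm,algorithmic,mdframed}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\bA}{\mathbf{A}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bd}{\mathbf{d}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\br}{\mathbf{r}}
\newcommand{\bs}{\mathbf{s}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\tg}{\tilde{\mathbf{g}}}
\newcommand{\zero}{\mathbf{0}}
\newcommand{\Kr}{\mathcal{K}}
\newcommand{\bigO}{\mathcal{O}}
\newcommand{\Lg}{L_{\mathbf{g}}}
\newcommand{\LH}{L_{\mathbf{H}}}
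\newcommand{\eg}{\varepsilon_{\mathbf{g}}}
\newcommand{\eH}{\varepsilon_{\mathbf{H}}}
\newcommand{\ip}[1]{\langle #1\rangle}
\newcommand{\nm}[1]{\|#1\|}
\DeclareMathOperator*{\argmin}{arg\,min}

\title{A short proof of the complexity guarantees of Newton-MR\\ for nonconvex smooth unconstrained optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Newton-MR is a line-search Newton method whose directions come from the minimum residual method (MINRES). The main theorem of Liu and Roosta \cite{LR} states that, under regularity assumptions on the Krylov subspaces, it finds a point with gradient norm at most $\varepsilon$ in $\bigO(\varepsilon^{-3/2})$ iterations and $\bigO(\varepsilon^{-3/2})$ gradient and Hessian-vector product evaluations. We give a short, self-contained proof. It works directly from the least-squares definition of MINRES, and needs no Lanczos or QR recurrences, eigenvalue decompositions, or Chebyshev polynomials. It recovers the original constants in the iteration bound and drops one assumption from the evaluation bound. With one further lemma, we also obtain the second-order guarantees of \cite{LR}.
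\end{abstract}

\section{Introduction}

We study the problem
\[
\min_{\bx\in\mathbb{R}^n} f(\bx),
\]
where $f$ is twice continuously differentiable and bounded below, but need not be convex. A truncated Newton method applies a Krylov solver to the Newton equation $\nabla^2f(\bx_k)\bd=-\nabla f(\bx_k)$ and then searches along the resulting direction. Since the Hessian may be indefinite, the solver must also be able to stop early and report a direction of nonpositive curvature (NPC). Royer, O'Neill and Wright \cite{ROW} proved complexity bounds for such a method based on conjugate gradients (CG). Newton-MR, introduced in \cite{RLXM} for invex problems, uses MINRES \cite{PS} instead. Liu and Roosta \cite{LR} equipped it with NPC steps. Their main theorem has two parts, an iteration bound and an operation bound, both of order $\varepsilon^{-3/2}$ \cite[Theorems 3 and 4]{LR}.

Most of the work behind that theorem is linear algebra. The iteration bound imports a descent inequality from \cite{LRm}, where it is proved by tracking signs through the Lanczos and QR recurrences. The operation bound rests on a convergence theory for MINRES on indefinite matrices \cite[Section 2.2]{LR} and on an additional assumption about the spectrum.

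Both can be avoided because the solver stops at the first residual with nonpositive curvature. The earlier residuals therefore form a conjugate basis of a subspace on which the Hessian is positive definite. Expanding the iterate in this basis gives the descent inequality. Moving along one basis vector at a time shows that the residual decays geometrically. This one decay estimate bounds the cost of both ways in which the solver can stop. In particular, NPC directions are cheap to find: the hypotheses of the theorem say that an NPC residual is not small, so it must appear early.

\begin{mdframed}[frametitle={Contributions and Main Results (Informal)}]
\begin{enumerate}[label={\bfseries(\arabic*)},leftmargin=*]
\item We reprove the complexity guarantees of Newton-MR without using any lemma of \cite{LR} or \cite{LRm}.
\begin{enumerate}[label={\bfseries(1.\roman*)}]
\item The first-order iteration bound holds with the original constants (Theorem~\ref{thm:iter}). The first-order operation bound holds without the spectral condition \cite[Assumption 5]{LR} (Theorem~\ref{thm:ops}).
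\item The second-order bounds also hold without that condition (Theorems~\ref{thm:iter2} and~\ref{thm:ops2}, Corollary~\ref{cor:benign}).
\end{enumerate}
\item For the main theorem, the theory of MINRES is replaced by two elementary lemmas (Lemmas~\ref{lem:descent} and~\ref{lem:decay}); see Table~\ref{tab:compare}.
\end{enumerate}
\end{mdframed}

\begin{table}[htbp]
\centering\small
\begin{tabular}{p{3.7cm}p{6.8cm}p{4.4cm}}
\toprule
Ingredient & Proof in \cite{LR} & Proof here\\
\midrule
Descent properties & Lemmas 11--13, drawing on \cite{LRm} & The identity \eqref{eq:identity}\\
Cost of an inexact solution & Lemmas 3--5, Corollary 1, Assumption 5 & The contraction \eqref{eq:contract}\\
Cost of an NPC direction & Lemma 6, Corollary 2, Assumption 5 & The same contraction\\
Decrease per step & Lemmas 7--9 & Lemma~\ref{lem:decrease}\\
\bottomrule
\end{tabular}
\caption{The ingredients of the two proofs of the main theorem.}\label{tab:compare}
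\end{table}

After fixing notation and reviewing earlier work, we prove the two MINRES lemmas in Section~\ref{sec:minres}. Section~\ref{sec:assume} lists the assumptions, and Section~\ref{sec:first} completes the proof of the main theorem. Section~\ref{sec:second} treats second-order optimality, and Section~\ref{sec:conc} concludes.

\subsubsection*{Notation and Definitions}

Norms are Euclidean for vectors and spectral for matrices. We write $\bg(\bx)=\nabla f(\bx)$ and $\bH(\bx)=\nabla^2f(\bx)$, and use $\bg_k$ and $\bH_k$ for their values at $\bx_k$. The initial gap is $\Delta=f(\bx_0)-\inf f<\infty$. The Krylov subspaces are $\Kr_0=\{\zero\}$ and
\[
\Kr_t=\Kr_t(\bH,\bg)=\operatorname{Span}\{\bg,\bH\bg,\dots,\bH^{t-1}\bg\}.
\]
As in \cite{LR}, arithmetic is exact, and an \emph{operation} is one gradient evaluation or one Hessian-vector product. The symbol $\bigO$ hides $\Delta$, the constants in Assumptions~\ref{as:Lg}--\ref{as:omega}, and the algorithmic parameters $\theta,\rho,\zeta$. It never hides $n$.

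\begin{definition}[Approximate Optimality]
Let $\eg,\eH\in(0,1]$. A point $\bx$ is \emph{$\eg$-optimal} if $\nm{\bg(\bx)}\le\eg$. It is \emph{$(\eg,\eH)$-optimal} if also $\lambda_{\min}(\bH(\bx))\ge-\eH$.
\end{definition}

\subsubsection*{Earlier Complexity Analyses}

Our outer argument, which bounds the decrease of each step and then sums, condenses that of \cite{LR}. That argument descends from \cite{ROW}, and the device of bounding the length of a step by the \emph{next} gradient goes back to \cite{NP}. Later work on Newton-MR retains the original linear algebra. The descent inequality is quoted from \cite{LRm} in \cite{SR,ZLOM}. The operation count in \cite{LimR} is again spectral, and the one in \cite{SR} again needs additional assumptions.

The tools we use instead are classical. MINRES residuals serve as a conjugate basis in \cite{LRm,LimR}, and the relations \eqref{eq:normal} appear there. The expansion \eqref{eq:expand} is the minimum-residual analogue of a formula of Hestenes and Stiefel for CG \cite[Section 6]{HS}; related monotonicity results are in \cite{FS,DO}. The contraction \eqref{eq:contract} is the standard one-step estimate of \cite{EES}. Playing a positive definite convergence rate against the detection of negative curvature is the idea behind Capped CG \cite{ROW}. Lemma~\ref{lem:random}, needed only for the second-order operation count, is a version of the random-start Lanczos bound of \cite{KW}. Our contribution is to show that these elementary facts suffice.

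Rahbarnia, Monnet and Orban \cite{RMO} have disputed the overall rate claimed in \cite{LR}. For their own regularized method, steps of positive curvature contribute a term of order $\varepsilon^{-2}$. We therefore stress that the theorem proved here is conditional. It concerns the unregularized iteration under Assumptions~\ref{as:sigma} and~\ref{as:omega}, which are strong. Its explicit bounds have order $\varepsilon^{-3/2}$ provided the constants in those assumptions do not depend on $\varepsilon$.

\section{MINRES: Two Elementary Properties}\label{sec:minres}

Algorithm~\ref{alg:minres} is \cite[Algorithm 1]{LR}, written in terms of the minimization problem and the two stopping conditions that define it. Our pass $t$ is iteration $t+1$ there, and an exact solution is returned with type SOL. The usual recurrences carry out each pass with at most one product by $\bH$, so a call that ends at pass $t$ costs at most $t+1$ products. We use nothing else about the implementation.

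\begin{algorithm}[htbp]
\caption{MINRES$(\bH,\bg,\eta)$}\label{alg:minres}
\begin{algorithmic}[1]
\STATE \textbf{Input:} symmetric $\bH$, vector $\bg\ne\zero$, tolerance $\eta\ge0$
\FOR{$t=0,1,2,\dots$}
\STATE $\bs_t=\argmin_{\bs\in\Kr_t}\nm{\bH\bs+\bg}$ and $\br_t=-\bg-\bH\bs_t$
\STATE \textbf{if} $\br_t\ne\zero$ and $\ip{\br_t,\bH\br_t}\le0$, \textbf{return} $\br_t$ with type NPC
\STATE \textbf{if} $\nm{\bH\br_t}\le\eta\nm{\bH\bs_t}$, \textbf{return} $\bs_t$ with type SOL
\ENDFOR
\end{algorithmic}
\end{algorithm}

Note that $\br_0=-\bg$, that $\br_i\in\Kr_{i+1}$, and that $\nm{\br_i}$ is nonincreasing. If pass $t$ is reached, then both tests failed at every earlier pass, so $\ip{\br_i,\bH\br_i}>0$ for all $i<t$. The output is never zero: if $\bs_t=\zero$ passed the second test, then $\br_t=-\bg$ and $\bH\br_t=\zero$, and the first test would already have ended the call.

\subsection{Descent Properties}

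Both possible outputs are controlled by the normal equations of the least-squares problem.

\begin{lemma}\label{lem:descent}
If Algorithm~\ref{alg:minres} reaches pass $t$, then
\begin{enumerate}[label=\textup{(\roman*)},nosep]
\item $\ip{\bg,\br_t}=-\nm{\br_t}^2$ and $\nm{\bH\bs_t}^2=\nm{\bg}^2-\nm{\br_t}^2$;
\item $\dim\Kr_t=t$ and $\bH$ is positive definite on $\Kr_t$, so $t\le n$ and $\bs_t$ is unique;
\item $\ip{\bs_t,\bH\bs_t}\le-\ip{\bg,\bs_t}$.
\end{enumerate}
\end{lemma}

\begin{proof}
The normal equations say that $\br_j\perp\bH\Kr_j$. For $i<j\le t$, both $\bH\br_i$ and $\br_i-\br_j=\bH(\bs_j-\bs_i)$ lie in $\bH\Kr_j$. Hence
\begin{equation}\label{eq:normal}
\ip{\br_i,\bH\br_j}=0
\qquad\text{and}\qquad
\ip{\br_i,\br_j}=\nm{\br_j}^2 .
\end{equation}
Since $\bg=-\br_0$ and $\bH\bs_t=\br_0-\br_t$, the second relation gives (i). By the first, $\br_0,\dots,\br_{t-1}$ are $\bH$-conjugate. As they have positive curvature, they are independent and form a basis of $\Kr_t$, which gives (ii). Next, $\ip{\br_i,\bH\bs_t}=\ip{\br_i,\br_0-\br_t}=\nm{\br_i}^2-\nm{\br_t}^2$, so in this basis
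\begin{equation}\label{eq:expand}
\bs_t=\sum_{i<t}a_i\br_i,
\qquad
a_i=\frac{\nm{\br_i}^2-\nm{\br_t}^2}{\ip{\br_i,\bH\br_i}}\ge0 .
\end{equation}
Taking the inner product with $\br_t$ proves (iii):
\begin{equation}\label{eq:identity}
-\ip{\bg,\bs_t}-\ip{\bs_t,\bH\bs_t}=\ip{\br_t,\bs_t}=\nm{\br_t}^2\sum_{i<t}a_i\ge0 .
\end{equation}
\end{proof}

\subsection{Complexity Analysis}

The next lemma places no condition on $\bH$ outside $\Kr_t$. It applies whichever test ends the call at pass $t$.

\begin{lemma}\label{lem:decay}
Suppose Algorithm~\ref{alg:minres} reaches pass $t$ with $\eta>0$. Suppose also that $\ip{\bv,\bH\bv}\ge\sigma\nm{\bv}^2$ and $\nm{\bH\bv}\le\Lg\nm{\bv}$ for all $\bv\in\Kr_t$, where $\sigma,\Lg>0$. With $\kappa=\Lg^2/\sigma^2$, we have
\[
\nm{\br_t}^2\le e^{-t/\kappa}\nm{\bg}^2
\qquad\text{and}\qquad
t\le1+\kappa\log\bigl(1+\Lg^2/\eta^2\bigr).
\]
\end{lemma}

\begin{proof}
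Let $i<t$ and $\tau=\sigma/\Lg^2$. The vector $\bs_i+\tau\br_i$ lies in $\Kr_{i+1}$, so by the minimality of $\bs_{i+1}$,
\begin{equation}\label{eq:contract}
\nm{\br_{i+1}}^2\le\nm{\br_i-\tau\bH\br_i}^2
\le(1-2\tau\sigma+\tau^2\Lg^2)\nm{\br_i}^2
\le e^{-1/\kappa}\nm{\br_i}^2 .
\end{equation}
This proves the first bound. If $t\ge1$, the SOL test failed at pass $t-1$, so Lemma~\ref{lem:descent}(i) gives $\Lg^2\nm{\br_{t-1}}^2>\eta^2(\nm{\bg}^2-\nm{\br_{t-1}}^2)$. Thus $\eta^2/(\Lg^2+\eta^2)<e^{-(t-1)/\kappa}$, which is the second bound.
\end{proof}

\begin{remark}
Lemma~\ref{lem:decay} also closes a gap. The operation count in \cite{LR} uses \cite[Lemma 4]{LR}, whose proof minimizes separately over spectral blocks, although MINRES must use one polynomial for all of them. That lemma fails as stated. For $\bH=\operatorname{diag}(1,-1)$, $\bg=(1,1)^{\intercal}$ and accuracy parameter $1/2$, it asserts $\min_{\bs\in\Kr_1}\nm{\bH\bs+\bg}^2\le1$, whereas the minimum is $2$.
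\end{remark}

\section{Newton-MR: Algorithms and Complexity Bounds}

\subsection{Blanket Assumptions}\label{sec:assume}

The following are Assumptions 1--4 of \cite{LR}, except that we impose the third only at the iterates.

\begin{assumption}[Boundedness on Krylov Subspaces]\label{as:Lg}
There is $\Lg>0$ such that $\nm{\bH(\bx)\bv}\le\Lg\nm{\bv}$ for all $\bx$ and all $\bv\in\Kr_n(\bH(\bx),\bg(\bx))$.
\end{assumption}

Equivalently, $\Lg$ bounds the modulus of every eigenvalue whose eigenspace is not orthogonal to the gradient, which is the formulation in \cite{LR}.

\begin{assumption}[Smoothness]\label{as:LH}
The Hessian is Lipschitz continuous with constant $\LH>0$.
\end{assumption}

We use this through the two Taylor estimates
\begin{gather}
f(\bx+\bv)\le f(\bx)+\ip{\bg(\bx),\bv}+\tfrac12\ip{\bv,\bH(\bx)\bv}+\tfrac16\LH\nm{\bv}^3,\label{eq:taylorf}\\
\nm{\bg(\bx+\bv)-\bg(\bx)-\bH(\bx)\bv}\le\tfrac12\LH\nm{\bv}^2.\label{eq:taylorg}
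\end{gather}
The last two assumptions concern the calls of Algorithm~\ref{alg:minres} with input $(\bH_k,\bg_k)$.

\begin{assumption}[Curvature Before Detection]\label{as:sigma}
There is $\sigma>0$ such that, whenever such a call reaches a pass $t$ and that pass does not return NPC, we have $\ip{\bv,\bH_k\bv}\ge\sigma\nm{\bv}^2$ for all $\bv\in\Kr_{t+1}$.
\end{assumption}

\begin{assumption}[Size of NPC Directions]\label{as:omega}
There is $\omega\in(0,1]$ such that every NPC direction $\br_t$ returned by such a call satisfies $\nm{\br_t}\ge\omega\nm{\bg_k}$.
\end{assumption}

\subsection{Newton-MR With a First-order Guarantee}\label{sec:first}

Algorithm~\ref{alg:first} is \cite[Algorithm 4]{LR}. Its line search \emph{accepts} a step-size $\alpha>0$ if
\begin{equation}\label{eq:armijo}
f(\bx_k+\alpha\bd_k)\le f(\bx_k)-\rho\,m(\alpha),
\qquad\text{where } m(\alpha)=-\alpha\ip{\bg_k,\bd_k},
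\end{equation}
and \emph{rejects} it otherwise. Fix $\zeta\in(0,1)$.
\begin{itemize}
\item For a SOL direction, $0<\rho<1/2$ and only $\alpha\le1$ is admissible. The search starts at $1$ and multiplies by $\zeta$ until a value is accepted.
\item For an NPC direction, $0<\rho<1$ and every $\alpha>0$ is admissible. If the first trial is rejected, the search backtracks from it in the same way. Otherwise it divides by $\zeta$ until a value is rejected, and returns the last accepted one.
\end{itemize}
The constants in \cite{LR} are computed for the idealized search that returns the largest accepted admissible value. We include this search as the case $\zeta=1$.

\begin{algorithm}[htbp]
\caption{First-order Newton-MR}\label{alg:first}
\begin{algorithmic}[1]
\STATE \textbf{Input:} $\bx_0$, $\eg\in(0,1]$, $\theta>0$
\FOR{$k=0,1,2,\dots$}
\STATE \textbf{if} $\nm{\bg_k}\le\eg$, \textbf{return} $\bx_k$
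\STATE $\bd_k=\text{MINRES}(\bH_k,\bg_k,\theta\sqrt{\eg})$
\STATE $\bx_{k+1}=\bx_k+\alpha_k\bd_k$, with $\alpha_k$ from the line search for the type of $\bd_k$
\ENDFOR
\end{algorithmic}
\end{algorithm}

\subsubsection{Iteration Complexity}

Let $c_0$ be the positive root of $(\theta\Lg/\sigma)c+\frac12\LH c^2=1$, and put
\[
c_1=\zeta\rho\sigma\Bigl(\frac{3\sigma(1-2\rho)}{\LH}\Bigr)^{2},
\qquad
c_2=\rho\sigma c_0^2,
\qquad
c_3=\zeta\rho\,\omega^{3/2}\sqrt{\frac{6(1-\rho)}{\LH}} .
\]
Here $c_1,c_2$ use the $\rho$ of the SOL search and $c_3$ uses that of the NPC search. For $\zeta=1$, these are the constants derived in the proofs of \cite[Lemmas 7--9]{LR}.

The next lemma rests on the fact that a step can be rejected, or can be taken in full and still leave a large gradient, only if it is long.

\begin{lemma}\label{lem:decrease}
Under Assumptions~\ref{as:Lg}--\ref{as:omega}, every step of Algorithm~\ref{alg:first} is well defined and strictly decreases $f$. An NPC step decreases $f$ by at least $c_3\eg^{3/2}$. A SOL step with $\nm{\bg_{k+1}}>\eg$ decreases $f$ by at least $\min\{c_1,c_2\}\,\eg$.
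\end{lemma}

\begin{proof}
Write $\bg,\bH,\bd$ for $\bg_k,\bH_k,\bd_k$. Let $\alpha$ be admissible, and let $\ell=\alpha\nm{\bd}$ be the length of the trial step. Lemma~\ref{lem:descent} and Assumptions~\ref{as:sigma} and~\ref{as:omega} give
\begin{equation}\label{eq:lower}
m(\alpha)\ge\alpha^2\ip{\bd,\bH\bd}\ge\sigma\ell^2\quad\text{(SOL)},
\qquad
m(\alpha)=\ell\nm{\bd}\ge\omega\eg\ell\quad\text{(NPC)}.
\end{equation}
Consequently $\alpha\ip{\bg,\bd}+\frac12\alpha^2\ip{\bd,\bH\bd}\le-b\,m(\alpha)$, with $b=1/2$ for SOL and $b=1$ for NPC. Comparing \eqref{eq:taylorf} with \eqref{eq:armijo}, we see that
\begin{equation}\label{eq:reject}
\alpha\text{ is rejected}\quad\Longrightarrow\quad(b-\rho)\,m(\alpha)<\tfrac16\LH\ell^3 .
\end{equation}
By \eqref{eq:lower}, a rejected $\alpha$ therefore satisfies
\begin{align*}
\ell&>3\sigma(1-2\rho)/\LH, &&\text{and so}\quad\zeta\rho\,m(\alpha)>c_1 &&\text{(SOL)},\\
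\ell^2&>6(1-\rho)\omega\eg/\LH, &&\text{and so}\quad\zeta\rho\,m(\alpha)>c_3\eg^{3/2} &&\text{(NPC)}.
\end{align*}
In particular, short steps are accepted. Very long steps are rejected because $f$ is bounded below. So the search ends, and $f$ decreases by at least $\rho\,m(\alpha_k)>0$. Unless the step is a SOL step with $\alpha_k=1$, the value $\alpha_k/\zeta$ is admissible and rejected (for $\zeta=1$, it is a limit of such values). The claims then follow from $\rho\,m(\alpha_k)=\zeta\rho\,m(\alpha_k/\zeta)$ and $\eg\le1$.

It remains to treat a SOL step with $\alpha_k=1$ and $\nm{\bg_{k+1}}>\eg$. Let $\br=-\bg-\bH\bd$. Assumption~\ref{as:sigma}, the SOL test and Assumption~\ref{as:Lg} give $\sigma\nm{\br}\le\nm{\bH\br}\le\theta\sqrt{\eg}\,\Lg\nm{\bd}$. By \eqref{eq:taylorg},
\[
\eg<\nm{\bg_{k+1}}\le(\theta\Lg/\sigma)\sqrt{\eg}\,\nm{\bd}+\tfrac12\LH\nm{\bd}^2 .
\]
Hence $\nm{\bd}>c_0\sqrt{\eg}$, and $f$ decreases by at least $\rho\,m(1)\ge\rho\sigma\nm{\bd}^2>c_2\eg$.
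\end{proof}

\begin{theorem}[Iteration Complexity; {\cite[Theorem 3]{LR}}]\label{thm:iter}
Under Assumptions~\ref{as:Lg}--\ref{as:omega}, Algorithm~\ref{alg:first} returns an $\eg$-optimal point after at most
\[
\Bigl\lceil\frac{\Delta\,\eg^{-3/2}}{\min\{c_1,c_2,c_3\}}\Bigr\rceil
\]
iterations.
\end{theorem}

\begin{proof}
Suppose $K\ge1$ steps have been taken. By Lemma~\ref{lem:decrease}, each of the first $K-1$ decreases $f$ by at least $\min\{c_1,c_2,c_3\}\eg^{3/2}$, and the last decreases it strictly. Hence $(K-1)\min\{c_1,c_2,c_3\}\eg^{3/2}<\Delta$.
\end{proof}

\subsubsection{Operation Complexity}

Each SOL step has logarithmic cost, but there are only $\bigO(\eg^{-1})$ of them. NPC steps may be more numerous, but each has bounded cost.

\begin{theorem}[Operation Complexity; {\cite[Theorem 4]{LR}}]\label{thm:ops}
Under Assumptions~\ref{as:Lg}--\ref{as:omega}, and in every dimension, Algorithm~\ref{alg:first} returns an $\eg$-optimal point after $\bigO(\eg^{-3/2})$ operations. Explicitly, with $\kappa=\Lg^2/\sigma^2$, their number is at most
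\[
1+\Bigl(1+\frac{\Delta\,\eg^{-1}}{\min\{c_1,c_2\}}\Bigr)\Bigl(3+\kappa\log\Bigl(1+\frac{\Lg^2}{\theta^2\eg}\Bigr)\Bigr)
+\frac{\Delta\,\eg^{-3/2}}{c_3}\Bigl(2+2\kappa\log\frac1\omega\Bigr).
\]
\end{theorem}

\begin{proof}
One operation computes $\bg_0$. A step whose MINRES call ends at pass $t$ costs at most $t+2$ more, including the new gradient. No earlier pass returned NPC, so Assumptions~\ref{as:Lg} and~\ref{as:sigma} allow us to apply Lemma~\ref{lem:decay}. Every call therefore has $t\le1+\kappa\log(1+\Lg^2/(\theta^2\eg))$. For an NPC call, Assumption~\ref{as:omega} also gives $\omega^2\le e^{-t/\kappa}$, that is, $t\le2\kappa\log(1/\omega)$. By Lemma~\ref{lem:decrease}, there are at most $1+\Delta\eg^{-1}/\min\{c_1,c_2\}$ SOL steps and at most $\Delta\eg^{-3/2}/c_3$ NPC steps.
\end{proof}

This completes the proof of the main theorem. Our bound on the cost of a call involves $\sigma$ and $\omega$ where that of \cite{LR} involves the constants of the discarded spectral assumption.

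\subsection{Newton-MR With a Second-order Guarantee}\label{sec:second}

Algorithm~\ref{alg:second} is \cite[Algorithm 5]{LR}. When the gradient is small, it looks for negative curvature by a \emph{random call} of MINRES. If it finds some, it takes what we call an \emph{escape step}. Assumptions~\ref{as:sigma} and~\ref{as:omega} are not imposed on the random calls.

\begin{algorithm}[htbp]
\caption{Second-order Newton-MR}\label{alg:second}
\begin{algorithmic}[1]
\STATE \textbf{Input:} $\bx_0$, $\eg,\eH\in(0,1]$, $\theta>0$
\FOR{$k=0,1,2,\dots$}
\IF{$\nm{\bg_k}>\eg$}
\STATE Obtain $\bx_{k+1}$ by one step of Algorithm~\ref{alg:first}
\ELSE
\STATE Draw a fresh $\tg$ uniformly from the unit sphere, and call MINRES$(\bH_k+\frac12\eH\bI,\tg,0)$
\STATE \textbf{if} the type is SOL, \textbf{return} $\bx_k$
\STATE Rescale the output to a unit vector $\bd_k$ with $\ip{\bg_k,\bd_k}\le0$
\STATE $\bx_{k+1}=\bx_k+\alpha_k\bd_k$, using the NPC search with $m(\alpha)=-\frac12\alpha^2\ip{\bd_k,\bH_k\bd_k}$ in \eqref{eq:armijo}
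\ENDIF
\ENDFOR
\end{algorithmic}
\end{algorithm}

\subsubsection{Iteration Complexity}

Put $c_4=9\zeta^2\rho(1-\rho)^2/(16\LH^2)$, with the $\rho$ of the escape steps.

\begin{theorem}[Iteration Complexity; {\cite[Theorem 5]{LR}}]\label{thm:iter2}
Under Assumptions~\ref{as:Lg}--\ref{as:omega}, Algorithm~\ref{alg:second} stops after at most $2J+1$ steps, where
\[
J=\frac{\Delta\max\{\eg^{-3/2},\eH^{-3}\}}{\min\{c_1,c_2,c_3,c_4\}} .
\]
Its output is $(\eg,\eH)$-optimal with probability one.
\end{theorem}

\begin{proof}
For an escape step, $\ell=\alpha$ and $m(\alpha)\ge\eH\ell^2/4$, and \eqref{eq:reject} holds with $b=1$. A rejected value thus has $\ell>3(1-\rho)\eH/(2\LH)$. As in Lemma~\ref{lem:decrease}, the search ends, and $f$ decreases by at least $\rho\,m(\alpha_k)=\zeta^2\rho\,m(\alpha_k/\zeta)\ge c_4\eH^3$.

Call a step \emph{crossing} if $\nm{\bg_k}>\eg\ge\nm{\bg_{k+1}}$. By the preceding bound and Lemma~\ref{lem:decrease}, at most $J$ steps are not crossing. Each crossing step is followed by an escape step or by termination, so at most $J+1$ steps are crossing.

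Finally, suppose a random call with $\bA=\bH_k+\frac12\eH\bI$ returns SOL at pass $t$. Then $\bA\br_t=\zero$, so $\br_t=\zero$ because the NPC test failed. Thus $\tg\in\bA\Kr_t$, and so $\Kr_{t+1}=\bA\Kr_t$. By Lemma~\ref{lem:descent}(ii), this space equals $\Kr_t$, which is therefore an invariant subspace on which $\bA$ is positive definite. Hence $\tg$ is orthogonal to every eigenvector of $\bA$ with a nonpositive eigenvalue. If $\lambda_{\min}(\bH_k)\le-\eH/2$, this event has conditional probability zero.
\end{proof}

\subsubsection{Operation Complexity}

A random call sees the whole spectrum, while Assumption~\ref{as:Lg} bounds only part of it. We first bound the rest. The function $\nm{\bg(\cdot)}$ has gradient $\bH\bg/\nm{\bg}$ wherever it is nonzero, so it is $\Lg$-Lipschitz. If $\nm{\bg(\bx)}\le1$ and $\nm{\bv}=1$, then \eqref{eq:taylorg} gives
\[
\nm{\bH(\bx)\bv}\le\nm{\bg(\bx+\bv)}+\nm{\bg(\bx)}+\LH/2\le\Lg+2+\LH/2 .
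\]
The matrix in every random call thus has norm at most $M=\Lg+\LH/2+3$.

\begin{lemma}\label{lem:random}
Let $\bA$ be symmetric with $\nm{\bA}\le M$ and $\lambda_{\min}(\bA)\le-\beta<0$, and let $\tg$ be uniform on the unit sphere. For $T\ge1$, the call \textup{MINRES}$(\bA,\tg,0)$ reaches pass $T$ with probability at most $2\sqrt n\exp\bigl(-(T-1)\sqrt{\beta/M}\bigr)$.
\end{lemma}

\begin{proof}
Write $\lambda_{\min}(\bA)=-M\sinh^2a$ with $a>0$. Since $\sinh a\le1$, we have $2a\ge\sinh a\ge\sqrt{\beta/M}$. Let $\bu$ be a unit eigenvector for this eigenvalue, and let $\xi=\ip{\bu,\tg}$.

There is a real polynomial $p$ of degree $T-1$ such that $\sin((2T-1)\phi)=p(\sin^2\phi)\sin\phi$ for all complex $\phi$. Then $zp(z)^2$ is at most $1$ for real $z\le1$, and it equals $-\sinh^2((2T-1)a)$ at $z=-\sinh^2a$. If pass $T$ is reached, Lemma~\ref{lem:descent}(ii) applies to $\bv=p(\bA/M)\tg\in\Kr_T$ and gives
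\[
0\le\ip{\bv,\bA\bv}/M\le1-\xi^2-\xi^2\sinh^2((2T-1)a)=1-\xi^2\cosh^2((2T-1)a).
\]
Hence $|\xi|\le2e^{-(2T-1)a}$. It remains to use $\Pr(|\xi|\le y)\le y\sqrt n$. This is immediate for $n\le2$, and for $n\ge3$ the density of $\xi$ is at most $\Gamma(\frac n2)/(\sqrt\pi\,\Gamma(\frac{n-1}2))\le\sqrt{n/(2\pi)}$.
\end{proof}

There are at most $N=\Delta\eH^{-3}/c_4$ escape steps, and hence at most $N+1$ random calls. For $\beta>0$ and $\delta\in(0,1)$, put
\[
T_\beta=1+\Bigl\lceil\sqrt{M/\beta}\,\log\bigl(2\sqrt n\,(N+1)/\delta\bigr)\Bigr\rceil .
\]
The \emph{capped} algorithm is Algorithm~\ref{alg:second} with the extra rule that it returns $\bx_k$ as soon as a random call reaches pass $T_\beta$. The two algorithms agree until the capped one stops. The bounds below therefore also cover the work that Algorithm~\ref{alg:second} itself needs to reach such a point.

\begin{theorem}[Operation Complexity; {\cite[Theorem 6]{LR}}]\label{thm:ops2}
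Under Assumptions~\ref{as:Lg}--\ref{as:omega}, the capped algorithm with $\beta=\eH/2$ stops after
\[
\bigO\bigl(\eg^{-3/2}+\eH^{-7/2}\log(2n/\delta)\bigr)
\]
operations. Its output is $(\eg,\eH)$-optimal with probability at least $1-\delta$.
\end{theorem}

\begin{proof}
First let $\beta>0$ be arbitrary. Condition on the history before a random call, and suppose $\lambda_{\min}(\bH_k)\le-\eH/2-\beta$. The call returns SOL with probability zero. By Lemma~\ref{lem:random}, it reaches the cap with probability at most $\delta/(N+1)$. By a union bound, the output satisfies $\lambda_{\min}(\bH)>-\eH/2-\beta$ with probability at least $1-\delta$.

The non-crossing SOL and NPC steps cost $\bigO(\eg^{-3/2})$ in total, as in Theorem~\ref{thm:ops}. There are at most $N+1$ crossing steps, each costing $\bigO(\log(2/\eg))$ by Lemma~\ref{lem:decay}. Adding the random calls, the number of operations is
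\begin{equation}\label{eq:total}
\bigO\bigl(\eg^{-3/2}+\eH^{-3}\log(2/\eg)+\eH^{-3}\min\{T_\beta,n\}\bigr).
\end{equation}
By Young's inequality, the middle term is at most $\eH^{-7/2}+\log^7(2/\eg)$. For $\beta=\eH/2$, we have $\min\{T_\beta,n\}=\bigO(\eH^{-1/2}\log(2n/\delta))$. This is clear if $n\le\eH^{-1/2}$, and otherwise it follows from $N=\bigO(n^6)$.
\end{proof}

\paragraph{Benign Saddle Regions.}
Let $\iota>0$ and $0\le\varsigma<\mu$. Following \cite{LR}, we say that $f$ has the \emph{$(\iota,\mu,\varsigma)$-benign saddle property} if $\lambda_{\min}(\bH(\bx))\notin(-\mu,-\varsigma)$ whenever $\nm{\bg(\bx)}<\iota$. To exploit it, we only need to change $\beta$.

\begin{corollary}[{\cite[Corollary 4]{LR}}]\label{cor:benign}
Suppose Assumptions~\ref{as:Lg}--\ref{as:omega} and the benign saddle property hold, with $\eg<\iota$ and $\beta=\mu-\eH/2>0$. The capped algorithm stops after
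\[
\bigO\Bigl(\eg^{-3/2}+\eH^{-3}\log\frac2{\eg}+\frac{\eH^{-3}}{\sqrt\beta}\log\frac{2n}{\delta\eH}\Bigr)
\]
operations. With probability at least $1-\delta$, its output satisfies $\nm{\bg}\le\eg$ and $\lambda_{\min}(\bH)\ge-\varsigma$.
\end{corollary}

\begin{proof}
The count is \eqref{eq:total}. With probability at least $1-\delta$, the output has $\nm{\bg}<\iota$ and $\lambda_{\min}(\bH)>-\mu$, and therefore $\lambda_{\min}(\bH)\ge-\varsigma$.
\end{proof}

\begin{remark}[The Global Form of Assumption~\ref{as:sigma}]
In \cite{LR}, Assumption~\ref{as:sigma} is imposed at every point. We imposed it only at the iterates because the global form excludes strict saddle points altogether. Indeed, it forces $q=\ip{\bg,\bH\bg}/\nm{\bg}^2$ to avoid $(0,\sigma)$. If $q\le0$ at some noncritical point, then by continuity $q\le0$ along the whole gradient flow from that point. So $\nm{\bg}$ never decreases along the flow and $f\to-\infty$, a contradiction. Thus $q\ge\sigma$ wherever $\bg\ne\zero$, whereas $q$ takes negative values near a strict saddle.

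The global form also covers the endpoint $\eg=\iota$, which \cite[Corollary 4]{LR} allows. Since $\bH\bg\ne\zero$ whenever $\bg\ne\zero$, every point with $\nm{\bg}=\iota$ is a limit of points with $\nm{\bg}<\iota$. The benign saddle dichotomy passes to the limit.
\end{remark}

\section{Conclusions}\label{sec:conc}

The first-order complexity theorem for Newton-MR needs two facts about MINRES. Its iterate is a nonnegative combination of the earlier residuals, and its residual contracts at every pass before nonpositive curvature appears. Both follow in a few lines from the least-squares definition. They show that the assumptions behind the iteration bound already imply the operation bound. Assumptions~\ref{as:sigma} and~\ref{as:omega} remain restrictive, and we make no claim about the complexity of the method without them.

\end{document}
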